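\documentclass[10pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\ao}{\alpha^{\circ}}
\newcommand{\tho}{\theta^{\circ}}

\title{The limits of the oracle property of the generalized outcome adaptive lasso with many Gaussian covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The oracle property of the generalized outcome-adaptive lasso (GOAL) was stated by Baldé (2023) in fixed dimension. We determine how far it extends when the number $d$ of covariates to be selected diverges. We assume $o(n)$ Gaussian covariates with covariance bounded below, a linear outcome with nonzero coefficients of order one, and a reduced propensity score model with signal of order one and a positive fraction of zero coefficients. Take deterministic tuning parameters, with an $\ell_1$ penalty large enough to remove the unwanted covariates. Then GOAL selects exactly and all its contrasts have the oracle normal limit if and only if
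$\lambda_1d+|\lambda_2-\lambda^*|+d\sin\varphi=o(\sqrt n)$,
where $\lambda^*$ has order $d$ and the angle $\varphi$ measures collinearity. Hence the outcome-adaptive lasso (OAL) needs $d=o(\sqrt n)$, while with independent covariates GOAL can reach every $d=o(n)$, and every $d=o(n^{2/3})$ with an explicit data-driven ridge parameter. This advantage disappears when $\varphi$ is bounded away from zero.
\end{abstract}

\section{Introduction}

Consider $n$ independent copies of a covariate vector $X\in\mathbb R^p$, a treatment $A\in\{0,1\}$ and a real outcome $Y$. The propensity score (PS) is $P(A=1\mid X)=\sigma(X^T\alpha^*)$, where $\sigma(t)=1/(1+e^{-t})$. The set $\cA$ to be selected consists of the confounders and the pure outcome predictors, and $d=|\cA|$ is the intrinsic dimension. Covariates outside $\cA$ with $\alpha_j^*\ne0$ are called instruments. With $\ell_n$ the negative logistic log-likelihood, the GOAL estimator of Baldé et al.\ (2023), in the form studied by Baldé (2023), is
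\[
\hat\alpha=\arg\min_\alpha\Big\{\ell_n(\alpha)+\lambda_1\sum_{j=1}^p\hat w_j|\alpha_j|+\lambda_2\sum_{j=1}^p\alpha_j^2\Big\},\qquad \hat w_j=|\hat\beta_j|^{-\gamma}.
\]
Here $\lambda_1>0$, $\lambda_2\ge0$, $\gamma>1$ is fixed, and $\hat\beta$ comes from the least squares regression of $Y$ on $(A,X)$. The case $\lambda_2=0$ is OAL (Shortreed and Ertefaie, 2017).

The oracle theorem of Baldé (2023) has fixed dimension and requires $\lambda_2=o(\sqrt n)$, so it does not distinguish GOAL from OAL. The accompanying simulation lets $d$ grow like $\sqrt n$ and favors GOAL under collinearity. This raises two questions. How large can $d$ be, and does the ridge term ever enlarge that range? Oracle theorems for related penalties appear in Tang et al.\ (2023) and Nakashima et al.\ (2026), but we know of no answer to either question.

Some ingredients of the answer are known. Classical normal limits for likelihood estimators require roughly $d^2=o(n)$ (Portnoy, 1988; He and Shao, 2000). The logistic estimator is biased away from zero (Cordeiro and McCullagh, 1991; Sur and Candès, 2019), and a penalty can remove the leading bias (Firth, 1993). For $d$ proportional to $n$, Salehi et al.\ (2019) describe the penalized estimator. In that regime Coolen et al.\ (2020) and Massa et al.\ (2022) use methods from statistical physics to choose a quadratic penalty that cancels the inflation. Massa et al.\ also point out that the ordinary ridge rotates the estimator when covariates are correlated. These two papers are the closest to ours in idea. They describe the bias up to an error $o(1)$, whereas the oracle property needs an error $o(n^{-1/2})$.

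In this paper we obtain that precision for every $d=o(n)$, in the Gaussian model (A.1)--(A.4) below. We deduce a necessary and sufficient condition for the oracle property under deterministic tuning. The lower bound relies on a feature of outcome-adaptive selection: pure outcome predictors must be kept although their PS coefficients vanish. This forces the $\ell_1$ penalty on $\cA$ to be negligible, so that only the ridge term can cancel the inflation.

\section{Statistical theory}

The distribution may change with $n$. The letters $c,C$ denote positive constants free of $n$, and $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms. Let $W=X_{\cA}$ have covariance $\Sigma$. Let $\ao$ minimize the expected logistic loss of $A$ on $W$, and define
\[
V=\mathbf J^{-1}E\big[\{A-\sigma(W^T\ao)\}^2WW^T\big]\mathbf J^{-1},\qquad \mathbf J=E\{\sigma'(W^T\ao)WW^T\}.
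\]
Without instruments, $\ao=\alpha^*_{\cA}$ and $V$ is the inverse Fisher information, as in Baldé (2023). With instruments that centering must in general be replaced by $\ao$, since omitting even independent covariates attenuates logistic coefficients (Gail et al., 1984).

Following Zou and Zhang (2009), we say that $\hat\alpha$ has the \emph{oracle property} if both of the following hold.
\begin{enumerate}
\item Consistency in variable selection: $P(\{j:\hat\alpha_j\ne0\}=\cA)\to1$.
\item Asymptotic normality: $\sqrt n\,t^T(\hat\alpha_{\cA}-\ao)/\sqrt{t^TVt}\to_dN(0,1)$ for every deterministic sequence $t\neq0$.
\end{enumerate}
Define the collinearity angle $\varphi\in[0,\pi/2)$ by
\[
\cos^2\varphi=\frac{|\ao|^4}{(\alpha^{\circ T}\Sigma\ao)(\alpha^{\circ T}\Sigma^{-1}\ao)} .
\]
It vanishes exactly when $\ao$ is an eigenvector of $\Sigma$. If $\ao$ has one nonzero entry, $1/\cos^2\varphi$ is the variance inflation factor of that covariate within $W$. Finally, put $\psi(t)=\sigma(-t)$, $M=(2A-1)W^T\ao$ and
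\begin{equation}\label{kappa}
\kappa=\frac{E\{\psi(M)^2\}\,E\{M\psi''(M)\}}{2\{E\psi'(M)\}^2}-\frac{E\{M\psi(M)\psi'(M)\}}{E\psi'(M)} .
\end{equation}

\begin{thm}\label{main}
Suppose that the following conditions hold.
\begin{enumerate}[({A}.1)]
\item $X\sim N(0,\Gamma)$, where $\Gamma$ has unit diagonal and $\Gamma\succeq cI$, and $p=o(n)$.
\item $Y=\beta_AA+X^T\beta+\epsilon$ with independent $\epsilon\sim N(0,1)$. We have $c\le|\beta_j|\le C$ on $\cA$, $\beta_j=0$ off $\cA$, and $d\to\infty$.
\item $|\ao|\ge c$ and $b\le C(1+m)$, where $b^2={\rm Var}\,E(X^T\alpha^*\mid W)$ and $m^2={\rm Var}(X^T\alpha^*\mid W)$.
\item The set $\cP_0=\{j\in\cA:\ao_j=0\}$ has at least $cd$ elements.
\end{enumerate}
Then $c\le\kappa\le C$, and there is a deterministic sequence
\begin{equation}\label{lstar}
\lambda^*=\frac{\kappa\,d}{2|\ao|^2}+O\big(\sqrt d+d^{3/2}/\sqrt n\big)
\end{equation}
such that the following hold for all deterministic sequences $\lambda_1,\lambda_2$.
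\begin{enumerate}
\item Necessity: if GOAL has the oracle property, then
\begin{equation}\label{crit}
\lambda_1d+|\lambda_2-\lambda^*|+d\sin\varphi=o(\sqrt n).
\end{equation}
\item Sufficiency: GOAL has the oracle property if \eqref{crit} holds and
\begin{equation}\label{excl}
\lambda_1n^{\gamma/2-1}/(\log n)^{\gamma/2}\to\infty .
\end{equation}
\end{enumerate}
\end{thm}

Condition (A.3) keeps the signal of the reduced model of order one, while that of the full PS may diverge. If the instruments are absent or independent of $W$, then $\ao$ is proportional to $\alpha^*_{\cA}$, and $\cP_0$ is the set of pure outcome predictors. Condition \eqref{excl} is the exclusion condition of Baldé (2023) with a logarithmic factor added.

\begin{cor}\label{cor}
Assume (A.1)--(A.4), and let either $\gamma>3$, or $\gamma=3$ and $d=o(n/\log^{3/2}n)$.
\begin{enumerate}
\item Some deterministic tuning gives OAL the oracle property if and only if $d=o(\sqrt n)$. The same is true of GOAL under the restriction $\lambda_2=o(\sqrt n)$.
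\item Some deterministic tuning gives GOAL the oracle property if and only if $d\sin\varphi=o(\sqrt n)$.
\end{enumerate}
\end{cor}

This follows because $\lambda^*\asymp d$ and some $\lambda_1=o(\sqrt n/d)$ satisfies \eqref{excl}.

The value $\lambda^*$ depends on the unknown distribution. To estimate it, let $\check\alpha$ be the OAL estimator with the same $\lambda_1$, and let $\hat d$ be the size of its support. Compute $\hat\kappa$ from \eqref{kappa} by averaging over $M_i=(2A_i-1)X_i^T\check\alpha$. Let $\hat\lambda_2$ be the nonnegative integer multiple of $\hat d^{3/2}/\sqrt n$ nearest to $\hat\kappa\hat d/(2|\check\alpha|^2)$.

\begin{thm}\label{data}
Assume (A.1)--(A.4).
\begin{enumerate}
\item Let $\lambda_1=o(\sqrt n/d)$ be deterministic and satisfy \eqref{excl}. If $d=o(n^{2/3})$ and $d\sin\varphi=o(\sqrt n)$, then GOAL with $\lambda_2=\hat\lambda_2$ has the oracle property.
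\item Let $\lambda_1,\lambda_2$ be any functions of the data with $\lambda_1=o_p(\sqrt{n/d})$. Then the oracle property implies $d\sin\varphi=o(\sqrt n)$. If also $\lambda_2=o_p(\sqrt n)$, it implies $d=o(\sqrt n)$.
\end{enumerate}
\end{thm}

\textbf{Proof of Theorem \ref{main}.}
We borrow the reduction to one direction from Li and Duan (1989), Gaussian conditioning as used by Bayati and Montanari (2011), and the leave-one-covariate-out device as used by Sur and Candès (2019). The standard bounds for random matrices and VC classes are in Vershynin (2018). Steps 1--5 treat asymptotic normality, and Steps 6--7 treat selection.

\emph{Step 1: preliminaries.}
Put $r=\sqrt{d/n}\to0$, $\Omega=\Sigma^{-1}$ and $\theta=\Sigma^{1/2}\alpha_{\cA}$, and note that $\|\Omega\|\le C$. Let $Z$ have rows $z_i^T$, where $z_i=(2A_i-1)\Sigma^{-1/2}W_i$. Up to the signs of its rows, $Z$ is a standard Gaussian matrix. The loss of the model restricted to $\cA$ is $L(\theta)=\sum_i\log(1+e^{-z_i^T\theta})$.

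Write $E(X^T\alpha^*\mid W)=b\,e_0^T\Sigma^{-1/2}W$ with $|e_0|=1$. Let $H(t)=E\sigma(bt+mN)$, where $N$ is standard normal. Since $H(-t)=1-H(t)$, the density of $z_i$ is
\begin{equation}\label{dens}
2(2\pi)^{-d/2}e^{-|z|^2/2}H(e_0^Tz).
\end{equation}
The function $H$ is the distribution function of $(\Lambda+mN)/b$, with $\Lambda$ an independent logistic variable, so it is log-concave. It is also a mixture of translates of $\sigma(bt)$ and, if $m>0$, of translates of the normal distribution function $\Phi(bt/m)$. We have $-(\log\sigma)''\le1/4$ and $-(\log\Phi)''\le1$, and mixtures preserve log-convexity. Hence (A.3) gives
\begin{equation}\label{H}
H(-2)\ge c,\qquad 0\le-(\log H)''\le\min(b^2/4,\,b^2/m^2)\le C .
\end{equation}

By \eqref{dens}, $z_i=s_ie_0+u_i$, where $u_i$ is standard normal on $e_0^\perp$ and independent of $s_i$, and $|s_i|$ is distributed as $|N|$. Jensen's inequality gives $\tho=\Sigma^{1/2}\ao=ae_0$, with $a>0$ because $Es_i>0$. We have $a\ge c$ by (A.3). Also $a\le C$, since $aE\max(-s_i,0)\le E\log(1+e^{-as_i})\le\log2$. Therefore
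\[
J=E\{\sigma'(as_i)z_iz_i^T\}\quad\text{and}\quad Q=E\{\psi(as_i)^2z_iz_i^T\}
\]
have eigenvalues in $[c,C]$. On $e_0^\perp$ they act as the scalars $J_0=-E\psi'(M)$ and $Q_0=E\psi(M)^2$. Moreover $V=\Sigma^{-1/2}J^{-1}QJ^{-1}\Sigma^{-1/2}$. For the score $S=-\nabla L(\tho)$ and every deterministic sequence of unit vectors $e$, Lyapunov's theorem gives
\begin{equation}\label{clt}
e^TS/\sqrt{n\,e^TQe}\to_dN(0,1).
\end{equation}

For a large constant $K\ge a+1$, let $\cE$ be the event that
\[
\|Z\|\le2\sqrt n,\qquad |S|\le2\sqrt{nd},\qquad L(\theta)>L(0)\ \text{ for }|\theta|\ge K,\qquad \nabla^2L(\theta)\succeq cnI\ \text{ for }|\theta|\le K .
\]
Then $P(\cE)\to1$. The first bound is standard. The second holds because, given the $s_i$, the component of $S$ in $e_0^\perp$ is centered normal with covariance at most $nI$. For the last two, let $|x|=1$ and $|\theta|\le K$. The sets $\{z:z^Tx\le-1/2\}$ and $\{z:|z^T\theta|\le2K,\ |z^Tx|\ge1/2\}$ have probability at least $c$, by \eqref{dens} and \eqref{H}. They form classes of VC dimension $O(d)$, so their empirical frequencies have uniform error $O_p(r)$.

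On $\cE$, consider minimizing $L$ plus a nonnegative convex penalty that vanishes at zero, over any subspace. The minimizer lies in the ball $|\theta|<K$. By strong convexity, two such penalties whose difference is $D$-Lipschitz on this ball give minimizers within $CD/n$ of each other. We call this \emph{stability}. Also $|\psi(Z\theta)|\ge c\sqrt n$ throughout the ball, because $|Z\theta|\le2K\sqrt n$.

Define the remainder of the score expansion by
\[
R(\delta)=-\nabla L(\tho+\delta)-S+nJ\delta=\sum_iz_i\{\psi(as_i+z_i^T\delta)-\psi(as_i)\}+nJ\delta,\qquad R_e=e^TR .
\]
For each deterministic sequence of unit vectors $e$, uniformly in $\delta$,
\begin{equation}\label{grad}
|\nabla R_e(\delta)|\le O_p(1)\,(\sqrt{nd}+n|\delta|).
\end{equation}
At $\delta=0$ this is a second moment bound. With $g_i=e^Tz_i$,
\[
|\nabla R_e(\delta)-\nabla R_e(0)|^2\le\|Z\|^2\sum_ig_i^2\min\{1,(z_i^T\delta)^2\}.
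\]
The terms with $g_i^2>n/d$ sum to at most $(d/n)\sum_ig_i^4=O_p(d)$. The others sum to at most $\|GZ\|^2|\delta|^2$, where $G={\rm diag}(g_i1\{g_i^2\le n/d\})$. Remove the row signs and condition on $Ze$. Chevet's inequality bounds the conditional mean of $\|GZ(I-ee^T)\|$ by $\|G\|_F+\|G\|\sqrt d=O_p(\sqrt n)$, and $|GZe|=O_p(\sqrt n)$. This proves \eqref{grad}.

\emph{Step 2: $\kappa$ is positive.}
Clearly $\kappa\le C$. The function $t\psi''(t)$ is even and positive for $t\ne0$, so the first term of \eqref{kappa} is at least $c$. We show that the second term, with its sign, is nonnegative. Put $\Delta(t)=H(t)-\sigma(at)$. For bounded even $k$ we have $E\{s_i\psi(as_i)k(s_i)\}=E\{N\Delta(N)k(N)\}$. In particular $E\{N\Delta(N)\}=0$, and we need
\begin{equation}\label{sign}
E\{N\Delta(N)\sigma'(aN)\}\le0 .
\end{equation}
If $m=0$, then $\Delta=0$. Let $m>0$. For $t>0$,
\[
2H(t)-1=E\frac{\sinh bt}{\cosh bt+\cosh mN}<2\sigma(bt)-1,
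\]
so $\varrho=a/b<1$. Since $1-H(t)\le e^{m^2/2-bt}$, we have $\Delta(t)>0$ for large $t$.

The density
\[
k_\varrho(x)=\frac{\sin\pi\varrho}{2\pi(\cosh\varrho x+\cos\pi\varrho)}
\]
has characteristic function $\sinh(\pi t)/\{\varrho\sinh(\pi t/\varrho)\}$, the ratio of those of $\Lambda/\varrho$ and $\Lambda$. Hence $\Delta(x/b)=(\sigma'*\Psi)(x)$, where $\Psi(x)=\int_{-\infty}^x(\phi_m-k_\varrho)$ and $\phi_m$ is the density of $mN$. As a function of $x^2$, $\cosh\varrho x+\cos\pi\varrho$ is entire of order $1/2$ and has only negative zeros. By its product expansion, $\log(\phi_m/k_\varrho)$ is concave in $x^2$. Thus $\phi_m-k_\varrho$ has at most four sign changes, and $\Psi$, which vanishes at $\pm\infty$, has at most three.

The logistic density is a Pólya frequency function, so convolution with it cannot add sign changes (Karlin, 1968). The odd function $\Delta$ therefore changes sign exactly once on $(0,\infty)$, from negative to positive, say at $t_0$. Then $t\Delta(t)\{\sigma'(at)-\sigma'(at_0)\}\le0$ for all $t$, which proves \eqref{sign}.

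\emph{Step 3: the size of the inflation.}
Write $\Omega e_0=\omega e_0+f$ with $f\perp e_0$. Then $\omega=|\ao|^2/a^2\asymp1$ and $|f|=|\Omega e_0|\sin\varphi\asymp\sin\varphi$. Let $\bar\Omega=\Omega-e_0f^T-fe_0^T$ be the block diagonal part of $\Omega$. Let $\tho+\bar\delta_\lambda$ minimize $L(\theta)+\lambda\theta^T\bar\Omega\theta$ over $|\theta|\le K$. In this step and the next, $\lambda=O(d)$ is deterministic, so $|\bar\delta_\lambda|\le Cr$ on $\cE$. We claim that
\begin{equation}\label{lead}
R_{e_0}(\bar\delta_\lambda)=\kappa d/a+O_p(\sqrt d+dr).
\end{equation}

Identify $e_0^\perp$ with $\mathbb R^{d-1}$, let $U$ have rows $u_i^T$, and put
\[
\psi_0=(\psi(as_i))_{i\le n},\qquad h=U^T\psi_0/|\psi_0|,\qquad v=U^T\psi_0/(nJ_0),\qquad \xi=Uv .
\]
Let $\Pi$ project onto $\psi_0^\perp$. Given $s=(s_i)$, the vector $h$ is standard normal and independent of $\Pi U$. So $Uh/|h|=|h|\psi_0/|\psi_0|+\Pi\nu$, with $\nu\sim N(0,I_n)$ independent of $(s,h)$. It follows that
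\[
\xi=|v|\nu+\eta\psi_0,\qquad \eta=\frac{d+O_p(\sqrt d)}{nJ_0},\qquad |v|^2=\frac{Q_0\,d+O_p(\sqrt d)}{nJ_0^2}.
\]
Taylor's formula, with third order remainder $O_p(nr^3)=O_p(dr)$, gives
\[
R_{e_0}(v)=n\eta\,E\{s_i\psi(as_i)\psi'(as_i)\}+\tfrac12n|v|^2E\{s_i\psi''(as_i)\}+O_p(\sqrt d+dr)=\kappa d/a+O_p(\sqrt d+dr).
\]

Next we bound the three components of $-\nabla L(\tho+v)$. Along $e_0$ it is $e_0^TS+R_{e_0}(v)=O_p(\sqrt n+d)$. Along $v$ it is
\[
|v|^{-1}\Big\{\xi^T\psi_0+\sum_i\psi'(as_i)\xi_i^2+O_p(nr^3)\Big\}=O_p(d),
\]
because $\xi^T\psi_0=nJ_0|v|^2$ and the sum equals $-nJ_0|v|^2+O_p(nr^3)$. If $\Pi'$ projects onto $h^\perp$, the remaining component is $\Pi'U^T\Pi\{\psi(as+\xi)-\psi_0\}$. Given $(s,h,\xi)$, the matrix $\Pi U\Pi'$ is a projected standard Gaussian matrix, so this component is $O_p(\sqrt d\,|\xi|)=O_p(d)$. The gradient of the penalty is also $O_p(d)$. Strong convexity gives $|\bar\delta_\lambda-v|=O_p\{(\sqrt n+d)/n\}$, and \eqref{grad} yields \eqref{lead}.

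\emph{Step 4: the remainder is nearly deterministic.}
The error in \eqref{lead} can exceed $\sqrt n$, but its random part cannot. Let $B(\lambda)$ be a median of $R_{e_0}(\bar\delta_\lambda)$. We claim that, for deterministic unit vectors $e$,
\begin{equation}\label{conc}
R_e(\bar\delta_\lambda)=B(\lambda)\,e^Te_0+o_p(\sqrt n).
\end{equation}

Fix $\varepsilon\in(0,1/4)$, and let constants in this step depend on $\varepsilon$. For large $n$ there is a set $\mathcal G\subset\cE$ of matrices, of probability at least $1-\varepsilon$, on which $\sum_ig_i^4\le Cn$ and \eqref{grad} holds with a constant in place of $O_p(1)$. Take $Z,Z'\in\mathcal G$. On the ball, the gradients of their losses differ by at most $C\sqrt n\|Z-Z'\|_F$. Their minimizers therefore differ by at most $Cn^{-1/2}\|Z-Z'\|_F$. By \eqref{grad}, this change of argument changes $R_e$ by at most $C\sqrt d\|Z-Z'\|_F$.

Now hold $\delta$ fixed with $|\delta|\le Cr$. The gradient of $R_e(\delta)$ in $z_i$ has norm at most
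\[
C\big\{|z_i^T\delta|+|g_i||\delta|+|g_i|\min(1,|z_i^T\delta|)\big\}.
\]
The bounds on $\|Z\|$ and $\sum_ig_i^4$ are convex constraints, so they hold on the segment from $Z$ to $Z'$. There the squares of these norms sum to at most $C\{n|\delta|^2+(\sum_ig_i^4)^{1/2}|Z\delta|\}\le C\sqrt{nd}$. Thus $Z\mapsto R_e(\bar\delta_\lambda)$ is $C(nd)^{1/4}$-Lipschitz on $\mathcal G$.

Extend this map to all matrices with the same Lipschitz constant. By \eqref{dens}, the density of $Z$ is the standard Gaussian density times a log-concave function. Under such a law a $D$-Lipschitz function has variance at most $D^2$ (Brascamp and Lieb, 1976). Since $\varepsilon$ is arbitrary, $R_e(\bar\delta_\lambda)$ lies within $O_p\{(nd)^{1/4}\}=o_p(\sqrt n)$ of any of its medians.

For $e=e_0$ this is \eqref{conc}. Reflection of $e_0^\perp$ through the origin preserves both the law of $Z$ and the penalty $\theta^T\bar\Omega\theta$. For $e\perp e_0$ it reverses the sign of $R_e(\bar\delta_\lambda)$, so zero is a median. Linearity in $e$ completes the proof of \eqref{conc}.

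\emph{Step 5: expansion of the ridge estimator.}
Define $\lambda^*$ as the smallest nonnegative integer with $B(\lambda^*)\le2a\omega\lambda^*$. Since \eqref{lead} holds along every sequence $\lambda=O(d)$, we have $B(\lambda)=\kappa d/a+O(\sqrt d+dr)$ uniformly on each interval $[0,Cd]$. This proves \eqref{lstar}. By stability and \eqref{grad}, $R_{e_0}(\bar\delta_{\lambda^*})-R_{e_0}(\bar\delta_{\lambda^*-1})=o_p(1)$. Then \eqref{conc} and the minimality of $\lambda^*$ give $B(\lambda^*)=2a\omega\lambda^*+o(\sqrt n)$.

On $\cE$, the vector $\bar\delta=\bar\delta_{\lambda^*}$ satisfies
\[
(nJ+2\lambda^*\bar\Omega)\bar\delta=S+R(\bar\delta)-2a\omega\lambda^*e_0 .
\]
Take the inner product with the deterministic vector $(nJ+2\lambda^*\bar\Omega)^{-1}nJe=e+O(d/n)$. By \eqref{conc},
\begin{equation}\label{bar}
n\,e^TJ\bar\delta=e^TS+o_p(\sqrt n).
\end{equation}

Now let $\lambda=o_p(n)$ be possibly random, and let $\tho+\delta_\lambda$ minimize the actual ridge objective $L(\theta)+\lambda\theta^T\Omega\theta$. Put
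\[
D_\lambda=2\lambda\Omega-2\lambda^*\bar\Omega,\qquad \zeta_\lambda=D_\lambda\tho=2a\{(\lambda-\lambda^*)\omega e_0+\lambda f\}.
\]
Then
\begin{equation}\label{zeta}
\|D_\lambda\|\le C|\zeta_\lambda|,\qquad |\zeta_\lambda|\asymp|\lambda-\lambda^*|+d\sin\varphi .
\end{equation}
Stability gives $|\delta_\lambda-\bar\delta|\le C|\zeta_\lambda|/n=o_p(1)$ on $\cE$. Subtracting the two first order conditions,
\[
nJ(\delta_\lambda-\bar\delta)=-\zeta_\lambda-D_\lambda\bar\delta-2\lambda\Omega(\delta_\lambda-\bar\delta)+\{R(\delta_\lambda)-R(\bar\delta)\}.
\]
In direction $e$ the last three terms are $o_p(|\zeta_\lambda|)$, by \eqref{zeta} and \eqref{grad}. Together with \eqref{bar}, this gives
\begin{equation}\label{key}
n\,e^TJ\delta_\lambda=e^TS-e^T\zeta_\lambda+o_p(\sqrt n+|\zeta_\lambda|).
\end{equation}
For deterministic $\lambda=o(n)$, \eqref{clt} and \eqref{key} show that the ridge estimator has the oracle normal limit in every direction if and only if $|\zeta_\lambda|=o(\sqrt n)$. For the ``only if'' part, take $e=\zeta_\lambda/|\zeta_\lambda|$.

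\emph{Step 6: selection, and sufficiency.}
The vector $(A,\Gamma^{-1/2}X)$ is uniformly sub-Gaussian. Its second moment matrix is bounded below, since $EA^2=1/2$ and $|E(A\Gamma^{-1/2}X)|^2\le1/(2\pi)$. As $p=o(n)$, the least squares Gram matrix is at least $cnI$ with probability tending to one. The errors are normal, so with $w_j=|\beta_j|^{-\gamma}\asymp1$ for $j\in\cA$,
\begin{equation}\label{ols}
\max_{j\notin\cA}|\hat\beta_j|=O_p\big(\sqrt{\log n/n}\big),\qquad |\hat w_{\cA}-w|=O_p(r).
\end{equation}
Let $\tilde\alpha\in\mathbb R^d$ minimize the GOAL objective restricted to $\cA$, and put $\tilde\delta=\Sigma^{1/2}(\tilde\alpha-\ao)$. Stability gives
\begin{equation}\label{lasso}
|\tilde\delta-\delta_{\lambda_2}|=O_p(\lambda_1\sqrt d/n).
\end{equation}
With probability tending to one, all partial derivatives of $\ell_n$ are bounded by $\max_j\sum_i|X_{ij}|\le2n$. Under \eqref{excl}, the Karush--Kuhn--Tucker (KKT) conditions and \eqref{ols} then give $P\{\hat\alpha=(\tilde\alpha,0)\}\to1$.

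It remains to decide when $\tilde\alpha$ has a zero entry. For $j\in\cA$ let $x_j=((2A_i-1)X_{ij})_{i\le n}$, so that $|x_j|\le\|Z\|$. Let $\theta^{(j)}$ minimize the restricted objective with the deterministic weights $w$, subject to $\alpha_j=0$. Put $\psi^{(j)}=\psi(Z\theta^{(j)})$ and $T_j=x_j^T\psi^{(j)}$. The vector $\psi^{(j)}$ depends only on the columns $x_k$ with $k\in\cA\setminus\{j\}$. Define $\hat T_j$ in the same way with the weights $\hat w$. The KKT conditions and stability give
\begin{equation}\label{T}
\tilde\alpha_j=0\iff|\hat T_j|\le\lambda_1\hat w_j,\qquad\qquad \max_{j\in\cA}|\hat T_j-T_j|=O_p(\lambda_1r).
\end{equation}

Given the other columns, the entries of $x_j$ are independent. By \eqref{dens} and \eqref{H}, their negative log-densities have second derivatives in $[0,C]$. Their variances are therefore at least $c$, by the Cramér--Rao inequality for location. Hence $T_j$ is conditionally log-concave with variance at least $c|\psi^{(j)}|^2$. A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007). Thus
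\[
P\big(|T_j|\le C\lambda_1,\ |\psi^{(j)}|\ge c\sqrt n\big)\le C'\lambda_1/\sqrt n .
\]
If $\lambda_1d=o(\sqrt n)$, a union bound and \eqref{T} show that $\tilde\alpha$ has no zero entry with probability tending to one. This holds for every deterministic $\lambda_2$. Under \eqref{crit}, normality follows from \eqref{zeta}, \eqref{key} and \eqref{lasso}. This proves sufficiency.

\emph{Step 7: necessity.}
Assume the oracle property. Then $\hat\alpha_{\cA}=\tilde\alpha$ with probability tending to one. So $\tilde\alpha$ has the normal limit along every sequence of contrasts, and hence uniformly over deterministic contrasts.

We first obtain rough bounds on the tuning parameters. Comparing the objective at $\tilde\alpha$ and $\ao$ gives, on $\cE$,
\[
cn|\tilde\delta|^2+\lambda_1\sum_{j\in\cA}\hat w_j(|\tilde\alpha_j|-|\ao_j|)+\lambda_2(|\tilde\alpha|^2-|\ao|^2)\le2\sqrt{nd}\,|\tilde\delta| .
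\]
Use convexity, \eqref{ols}, and normality for the contrast $t_j=w_j\,{\rm sign}(\ao_j)$. They show that the sum is at least $c\sum_{j\in\cP_0}|\tilde\alpha_j|-O_p(r)$. Normality for $t=\ao$ gives $\alpha^{\circ T}\tilde\alpha=|\ao|^2+O_p(n^{-1/2})$, so $|\tilde\alpha|^2-|\ao|^2\ge-O_p(n^{-1/2})$. The inner product of the KKT conditions with $\ao$ gives
\begin{equation}\label{l2}
\lambda_2=O_p\big(\sqrt{nd}+n|\tilde\delta|+\lambda_1\sqrt d\big).
\end{equation}
Combining these bounds,
\begin{equation}\label{basic}
n|\tilde\delta|^2+\lambda_1\sum_{j\in\cP_0}|\tilde\alpha_j|=O_p(d+\lambda_1r).
\end{equation}
Since $V_{jj}\asymp\Omega_{jj}\asymp1$, we have $P(|\tilde\alpha_j|\le c/\sqrt n)\le1/8$ for all $j\in\cP_0$ and large $n$. By Markov's inequality and (A.4), $\sum_{j\in\cP_0}|\tilde\alpha_j|\ge c'd/\sqrt n=c'\sqrt d\,r$ with probability at least $3/4$. The tuning parameters are deterministic and $d\to\infty$, so \eqref{basic} and \eqref{l2} give
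\[
\lambda_1=O(\sqrt n),\qquad |\tilde\delta|=O_p(r),\qquad \lambda_2=O(\sqrt{nd})=o(n).
\]

Fix $j\in\cP_0$. Omit the penalty on $\alpha_j$ from the restricted objective and minimize over the other coordinates. The resulting function of $\alpha_j$ is convex, and is an infimum of functions with second derivative at most $|x_j|^2/4$. Its derivative is thus $(|x_j|^2/4)$-Lipschitz, and equals $-\hat T_j$ at zero. Hence
\[
|\hat T_j|\le\lambda_1\hat w_j+(|x_j|^2/4+2\lambda_2)|\tilde\alpha_j|,
\]
and the variables $T_j/\sqrt n$, $j\in\cP_0$, are uniformly tight.

Because $\ao_j=0$, the factor $H$ in \eqref{dens} does not involve $x_j$. Given the other columns, $T_j$ is therefore exactly normal, with some mean $\mu_j$ and variance $|\psi^{(j)}|^2/\Omega_{jj}\le n$. Since $|T_j|\ge|\mu_j|$ with conditional probability at least $1/2$, the $\mu_j/\sqrt n$ are also uniformly tight. Consequently the events
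\[
E_j=\big\{|T_j|\le\lambda_1w_j/2,\ |\psi^{(j)}|\ge c\sqrt n\big\},\qquad j\in\cP_0,
\]
satisfy $P(E_j)\asymp\lambda_1/\sqrt n$ uniformly in $j$.

On $E_j\cap E_k$ with $j\ne k$, both $\theta^{(j)}$ and $\theta^{(k)}$ equal the minimizer on all of $\cA$ with weights $w$. They therefore equal the minimizer with both covariates left out. Given the remaining columns, the two scores at that minimizer are jointly normal. Their covariance is at least $cnI$ whenever its vector $\psi(Z\theta)$ has norm at least $c\sqrt n$. Hence $P(E_j\cap E_k)\le C\lambda_1^2/n$. With $\tau=\lambda_1d/\sqrt n$, the second moment inequality gives
\[
P\Big(\bigcup_{j\in\cP_0}E_j\Big)\ge\frac{\{\sum_jP(E_j)\}^2}{\sum_{j,k}P(E_j\cap E_k)}\ge\frac{c\tau}{1+\tau}.
\]
By \eqref{ols} and \eqref{T}, selection fails on this union, apart from an event of vanishing probability. So $\tau\to0$. Now \eqref{lasso} and Step 5 give $|\zeta_{\lambda_2}|=o(\sqrt n)$, and \eqref{crit} follows from \eqref{zeta}. \qed

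\textbf{Proof of Theorem \ref{data}.}
For the first part, Step 6 with $\lambda_2=0$ shows that $\check\alpha$ has support $\cA$ with probability tending to one. By \eqref{lasso} and strong convexity, $|\Sigma^{1/2}(\check\alpha_{\cA}-\ao)|=O_p(r)$. Hence $n^{-1}\sum_i|M_i-as_i|=O_p(r)$. The four functions averaged in \eqref{kappa} are bounded and Lipschitz, so
\[
\hat\lambda_2=\kappa d/(2|\ao|^2)+O_p(dr).
\]
The rounding grid has spacing $dr$. With probability arbitrarily close to one, $\hat\lambda_2$ therefore takes one of a bounded number of deterministic values. Step 6 gives exact selection for each of them. Since $d=o(n^{2/3})$, \eqref{lstar} gives $\hat\lambda_2-\lambda^*=o_p(\sqrt n)$. Normality follows from \eqref{zeta}, \eqref{key} and \eqref{lasso}.

For the second part, note that \eqref{lasso}, \eqref{l2} and \eqref{basic} also hold for random tuning parameters. They give $\lambda_2=o_p(n)$ and show that \eqref{key} holds with $\tilde\delta$ in place of $\delta_{\lambda_2}$. The vector $\zeta_{\lambda_2}=2a(\lambda_2\Omega e_0-\lambda^*\omega e_0)$ lies in a deterministic plane. Applying \eqref{key} to an orthonormal basis of that plane gives $|\zeta_{\lambda_2}|=O_p(\sqrt n)$.

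Choose a unit vector $e\perp\Omega e_0$ with $e^Te_0=\sin\varphi$. Whatever the value of $\lambda_2$,
\[
n\,e^TJ\tilde\delta=e^TS+2a\omega\lambda^*\sin\varphi+o_p(\sqrt n).
\]
A centered normal limit requires $d\sin\varphi=o(\sqrt n)$. If $\lambda_2=o_p(\sqrt n)$, the choice $e=e_0$ gives the shift $2a\omega\lambda^*$, and so $d=o(\sqrt n)$. \qed

\section{Numerical example}

We evaluate the thresholds in two designs. The figures below come from the formulas of Section 2, and no simulation is involved.

Design I is modeled on the uncorrelated simulation of Baldé (2023). The covariates are independent. There are $q$ confounders, $q$ pure outcome predictors and $q$ instruments, and all nonzero coefficients equal $0.6$. Then $d=2q$, $b=m=0.6\sqrt q$ and $\varphi=0$. The link $H$ converges to $\Phi$, so $|\ao|$ has a positive limit and (A.3) holds. Take $d\asymp\sqrt n$ and $\gamma=3$, as in that simulation. By Corollary \ref{cor}, GOAL can be tuned to have the oracle property, but no deterministic tuning with $\lambda_2=o(\sqrt n)$ achieves it.

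Design II has common correlation $\rho=\rho_n\in[0,1-c]$, one confounder with $\alpha_1^*=1$, $d-1$ pure outcome predictors and no instruments. Here
\[
\sin^2\varphi=\frac{(d-1)\rho^2}{1+(d-2)\rho}=\rho+O(1/d).
\]
Since $d=o(n)$, the condition for GOAL is $\rho d^2=o(n)$, against $d^2=o(n)$ for OAL. Table 1 collects the results.

\begin{table}[h]
\centering
\caption{Intrinsic dimensions for which some deterministic tuning gives the oracle property ($\gamma>3$, $p=o(n)$).}
\begin{tabular}{llll}
\toprule
Design & Correlation & OAL, or GOAL with $\lambda_2=o(\sqrt n)$ & GOAL\\
\midrule
I or II & $\rho=0$ & $d=o(n^{1/2})$ & every $d=o(n)$\\
II & $\rho=n^{-t}$, $0<t<1$ & $d=o(n^{1/2})$ & $d=o(n^{(1+t)/2})$\\
II & $\rho=0.5$ & $d=o(n^{1/2})$ & $d=o(n^{1/2})$\\
\bottomrule
\end{tabular}
\end{table}

In Design II we have $a=1$, $J_0=E\sigma'(N)\approx0.207$ and $J_1:=E\{N^2\sigma'(N)\}\approx0.144$. Gaussian integration by parts reduces \eqref{kappa} to $\kappa=(1-J_1/J_0)/2\approx0.15$, so the required ridge parameter is close to $d/13$. Suppose instead that $\lambda_2=o(\sqrt n)$, that $\lambda_1=o(\sqrt n/d)$ satisfies \eqref{excl}, and that $d/\sqrt n\to x$. By \eqref{key}, the standardized contrast with $t=\Sigma\ao$ then converges to a normal law with variance one and mean $\kappa x/\sqrt{J_1}\approx0.40x$.

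\section{Discussion}

Under (A.1)--(A.4), the oracle theorem with a deterministic $\lambda_2=o(\sqrt n)$ extends to $d=o(\sqrt n)$ and no further. Beyond that range the ridge parameter must have order $d$, and must be correct to within $o(\sqrt n)$. Overfitting pushes the score in the direction $\Sigma\ao$, and the ridge term pushes back in the direction $\ao$. The two can cancel only if these directions nearly agree. Thus GOAL does have the oracle property in problems where OAL cannot have it, and collinearity, as measured by $\varphi$, reduces this gain.

The results have several limits. The lower bounds concern the estimator displayed in Section 1, without later rescaling or debiasing. The bound on $\lambda_1$ uses the requirement that all of $\cA$ be kept. We study the PS coefficients, whereas the simulation of Baldé (2023) reports errors for the treatment effect, and its design with $\rho=0.5$ has a diverging signal that (A.3) excludes. We have not treated non-Gaussian covariates, $d$ proportional to $n$, or a data-driven $\lambda_1$ outside the range of Theorem \ref{data}. We also leave open the construction of a data-driven ridge parameter for $d$ between $n^{2/3}$ and $n$.

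\section*{Data availability}
This work is theoretical and involves no data set.

\section*{References}

Baldé, I., 2023. The oracle property of the generalized outcome adaptive lasso. arXiv:2310.00250.

Baldé, I., Yang, A. Y., Lefebvre, G., 2023. Reader reaction to ``Outcome-adaptive lasso: Variable selection for causal inference'' by Shortreed and Ertefaie (2017). Biometrics 79(1), 514--520.

Bayati, M., Montanari, A., 2011. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Transactions on Information Theory 57, 764--785.

Brascamp, H. J., Lieb, E. H., 1976. On extensions of the Brunn--Minkowski and Prékopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis 22, 366--389.

Coolen, A. C. C., Sheikh, M., Mozeika, A., Aguirre-Lopez, F., Antenucci, F., 2020. Replica analysis of overfitting in generalized linear regression models. Journal of Physics A 53, 365001.

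Cordeiro, G. M., McCullagh, P., 1991. Bias correction in generalized linear models. Journal of the Royal Statistical Society, Series B 53, 629--643.

Firth, D., 1993. Bias reduction of maximum likelihood estimates. Biometrika 80, 27--38.

Gail, M. H., Wieand, S., Piantadosi, S., 1984. Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. Biometrika 71, 431--444.

He, X., Shao, Q.-M., 2000. On parameters of increasing dimensions. Journal of Multivariate Analysis 73, 120--135.

Karlin, S., 1968. Total Positivity. Stanford University Press.

Li, K.-C., Duan, N., 1989. Regression analysis under link violation. The Annals of Statistics 17, 1009--1052.

Lovász, L., Vempala, S., 2007. The geometry of logconcave functions and sampling algorithms. Random Structures and Algorithms 30, 307--358.

Massa, E., Jonker, M. A., Coolen, A. C. C., 2022. Penalization-induced shrinking without rotation in high dimensional GLM regression: a cavity analysis. Journal of Physics A 55, 485002.

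Nakashima, S., Okazaki, A., Kawano, S., 2026. Outcome-adaptive lasso with a mixed-effects model under partial interference. arXiv:2608.16365.

Portnoy, S., 1988. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. The Annals of Statistics 16, 356--366.

Salehi, F., Abbasi, E., Hassibi, B., 2019. The impact of regularization on high-dimensional logistic regression. Advances in Neural Information Processing Systems 32.

Shortreed, S. M., Ertefaie, A., 2017. Outcome-adaptive lasso: Variable selection for causal inference. Biometrics 73(4), 1111--1122.

Sur, P., Candès, E. J., 2019. A modern maximum-likelihood theory for high-dimensional logistic regression. Proceedings of the National Academy of Sciences 116, 14516--14525.

Tang, D., Kong, D., Pan, W., Wang, L., 2023. Ultra-high dimensional variable selection for doubly robust causal inference. Biometrics 79(2), 903--914.

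Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Zou, H., Zhang, H. H., 2009. On the adaptive elastic-net with a diverging number of parameters. The Annals of Statistics 37, 1733--1751.

\end{document}
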